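# A Short Convergence Proof for Adaptively Refined MIP Relaxations of Mixed-Integer Nonlinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burlacu, Geißler, and Schewe solve mixed-integer nonlinear programs (MINLPs) up to prescribed positive constraint tolerances by adaptively refining mixed-integer linear (MIP) relaxations. We give a simpler proof that their algorithm is correct and terminates. The assumptions are unchanged: bounded variables, continuous nonlinearities on compact triangulated domains, and exact computation of linearization errors and MIP optima. The main idea is to assign to each simplex a weight that is comparable to a fixed power of its diameter. The two halves produced by a longest-edge bisection together carry at most $27/32$ of the weight of the whole. Termination then follows from one telescoping sum. A rounded version of the weight also gives the explicit bound on the number of refinements.

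*Key words and phrases.* Mixed-Integer Nonlinear Programming, Piecewise Linear Relaxation, Longest-Edge Bisection, Potential Function.

## 1. Introduction

Piecewise linear relaxations make nonconvex MINLPs accessible to MIP solvers. Since uniformly accurate relaxations are large, Burlacu, Geißler, and Schewe [3] start with a coarse one and refine only those simplices on which the current MIP solution is too inaccurate. Their main result, [3, Theorem 3.6 and Corollary 3.7], concerns continuous nonlinearities on compact domains and positive error tolerances. It states that the method is correct and finite for every refinement procedure that is *$\delta$-precise* for all $\delta>0$, and in particular for longest-edge bisection. Burlacu [2] later verified the hypothesis for red refinement. We reprove the main result of [3] in full, for arbitrary choices among optimal solutions and among longest edges.

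The difficulty is geometric. A bisection need not decrease the diameter of a simplex, and the simplex to be bisected is dictated by the MIP solution. The volume does decrease, but from dimension three on the simplices may degenerate, so that it is not comparable to the $d$th power of the diameter in dimension $d$; see [1, 7].

The classical remedy is to consider many bisections at once. Horst [5] stated that nested sequences of bisected simplices shrink to a point. Kearfott [6] proved that $k$ generations multiply the diameter of a $d$-simplex by at most $(\sqrt3/2)^{\lfloor k/d\rfloor}$. The simplest route to termination known to us starts from Apollonius' theorem and continues in three stages:

1. Count the long edges to see that the diameter contracts after a block of generations.
2. Iterate over the blocks to bound the generation of any large simplex.
3. Count the simplices of bounded generation to control an adaptive run.

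This is the route of [3, Lemma 3.3 and Theorems 3.4 and 3.5], and the same edge count is used in [7, Section 7]. Korotov and Křížek [8, Appendix A] give a short argument by generations of edges. It concerns a different rule, in which a globally longest edge is bisected in all incident simplices at once.

We need none of the three stages. For each vertex of a simplex we take the distance to the farthest point of the simplex, and we multiply these distances. A bisection replaces one factor by a definitely smaller one and increases no other. A power of the product, summed over the triangulation, therefore decreases in *every* step, whichever simplex is bisected. The argument looks at a single bisection and involves no nested sequences, generations, or comparison with a uniform refinement.

Several ingredients are not new. The estimate from Apollonius' theorem is classical and is also used in [3, 8]. The distance from a subdivision point to the farthest vertex appears in Tuy's work on exhaustive subdivisions [9]. Sums of local quantities that contract under refinement are familiar from adaptive finite element methods, where they are built from volumes [4]. The passage from small simplices to small errors is the uniform continuity argument of [3]. Our contribution is the weight and the resulting descent proof, which we have not seen elsewhere.

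Section 2 recalls the problem and the algorithm. Section 3.1 contains the complete convergence proof, and Section 3.2 adds explicit bounds. Appendix A checks that the particular MIP model of [3] fits our description.

## 2. Problem Statement and Algorithm

Following [3], we consider the problem

$$
\begin{aligned}
\min\ & c^\top x\\
& g_i(x)=0 \quad (i\in I), \qquad h_j(x)\le 0 \quad (j\in J),\\
& l\le x\le u, \qquad x\in\mathbb R^{n-p}\times\mathbb Z^p,
\end{aligned}
\tag{P}
$$

with finite index sets $I,J$ and bounds $l,u\in\mathbb R^n$. Let $\mathcal F'$ be the set of nonlinear functions among the $g_i$ and $h_j$. Each $f\in\mathcal F'$ depends on a subvector $x_f$ of $x$ and is continuous on a compact domain $D_f\subset\mathbb R^{d_f}$. The condition $x_f\in D_f$ is regarded as part of (P). When only one domain is considered, we write $d$ for $d_f$.

### 2.1. MIP Relaxations

A *triangulation* of $D_f$ is a finite set of full-dimensional simplices with disjoint interiors and union $D_f$. Hanging nodes are allowed. We write $\mathcal V(S)$ for the vertex set of a simplex $S$. Its Euclidean diameter $\operatorname{diam}(S)$ is the length of a longest edge.

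Let $\phi_{f;S}$ be the affine function that agrees with $f$ on $\mathcal V(S)$. As in [3], an oracle supplies the errors

$$
\epsilon_u(f,S):=\max_S\,(f-\phi_{f;S}),\qquad \epsilon_o(f,S):=\max_S\,(\phi_{f;S}-f).
$$

The graph of $f$ over $S$ is then contained in the polytope

$$
R_f(S):=\{(\xi,\eta)\in S\times\mathbb R:\ -\epsilon_o(f,S)\le \eta-\phi_{f;S}(\xi)\le\epsilon_u(f,S)\}.
$$

Given a triangulation $\mathcal T_f$ of each $D_f$, we obtain an *MIP relaxation* of (P) by replacing each nonlinear term $f(x_f)$ with a variable $y_f$ and requiring

$$
(x_f,y_f)\in R_f(S_f)\quad\text{for a simplex } S_f\in\mathcal T_f \text{ selected by binary variables.}
\tag{1}
$$

A finite union of polytopes always has an MIP model, and it does not matter below which model is used. Every feasible point $x'$ of (P) extends to a feasible point of the relaxation by setting $y_f=f(x'_f)$. Moreover, the feasible pairs $(x,y)$ form a compact set, so a feasible relaxation has an optimal solution.

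### 2.2. The Algorithm

We restate the two algorithms of [3]. There, the initial triangulations are chosen to meet a coarse error bound. Here they may be arbitrary.

> **Algorithm 1** (Adaptive refinement of MIP relaxations)
>
> *Input:* Problem (P) and, for each $f\in\mathcal F'$, a tolerance $\epsilon_f>0$ and a triangulation $\mathcal T_f$ of $D_f$.
>
> 1. Solve the current MIP relaxation. If it is infeasible, return *infeasible*. Otherwise, let $(x,y)$ be an optimal solution with selected simplices $S_f$.
> 2. If $|f(x_f)-y_f|\le\epsilon_f$ for all $f\in\mathcal F'$, return $(x,y)$.
> 3. For every $f$ with $|f(x_f)-y_f|>\epsilon_f$, update $\mathcal T_f$ by applying the refinement procedure to $S_f$. Go to Step 1.

> **Algorithm 2** (Longest-edge bisection)
>
> *Input:* A simplex $S$ and a threshold $\tau\ge0$.
>
> 1. If $\operatorname{diam}(S)\le\tau$, leave $S$ unchanged and stop.
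> 2. Choose any longest edge $[a,b]$ of $S$ and set $\hat x:=(a+b)/2$.
> 3. Replace $S$ with two simplices: $S'$, which has the vertex $\hat x$ in place of $b$, and $S''$, which has $\hat x$ in place of $a$.

We refer to Steps 2 and 3 of Algorithm 2 as a *bisection*. As in [3], Algorithm 1 is called *correct* if it has the following two properties.

- **(C1)** If (P) is feasible, it returns an optimal solution $(x,y)$ of an MIP relaxation such that $|f(x_f)-y_f|\le\epsilon_f$ for all $f\in\mathcal F'$ and $c^\top x\le c^\top x'$ for all feasible points $x'$ of (P).
- **(C2)** If no MIP relaxation has such a solution, it returns *infeasible*.

## 3. Theoretical Results

We first prove correctness and termination. The explicit bounds come afterward and are not needed for this.

### 3.1. Convergence Results

**Definition 3.1** ([3, Definition 3.2])**.** Let $\delta>0$. A refinement procedure is *$\delta$-precise* if the following holds for every initial triangulation $\mathcal T_0$. Every infinite sequence $S^i\in\mathcal T_i$, in which $\mathcal T_{i+1}$ results from applying the procedure to $S^i$, contains a simplex of diameter less than $\delta$.

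For a simplex $S\subset\mathbb R^d$, we define the *reach* of a vertex $v$ and the *weight* of $S$ by

$$
r_S(v):=\max_{x\in S}\|x-v\|,\qquad w(S):=\prod_{v\in\mathcal V(S)}r_S(v)^6,
$$

and we set $q:=6(d+1)$. The exponent $6$ is chosen because $(\sqrt3/2)^6=27/64<1/2$.

**Lemma 3.2.** *Let a simplex $S\subset\mathbb R^d$ of diameter $\Delta$ be bisected into $S'$ and $S''$. Then*

$$
w(S)\ge(\Delta/2)^q\qquad\text{and}\qquad w(S')+w(S'')\le\tfrac{27}{32}\,w(S).
$$

*Proof.* Let $[a,b]$ be the bisected edge. Every vertex $v$ satisfies $\Delta\le\|a-v\|+\|v-b\|\le2r_S(v)$, which gives the first inequality.

For every $x\in S$, Apollonius' theorem yields

$$
\|x-\hat x\|^2=\tfrac12\|x-a\|^2+\tfrac12\|x-b\|^2-\tfrac14\Delta^2\le\tfrac34\Delta^2.
\tag{2}
$$

In passing from $S$ to $S'$, the factor $r_S(b)^6=\Delta^6$ is thus replaced with $r_{S'}(\hat x)^6\le\frac{27}{64}\Delta^6$. No other factor grows, because $S'\subset S$. Hence $w(S')\le\frac{27}{64}w(S)$, and the same holds for $S''$ by symmetry. $\square$

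**Theorem 3.3.** *Let $\mathcal T_0$ be a triangulation in $\mathbb R^d$, and let $\mathcal T_{i+1}$ result from $\mathcal T_i$ by bisecting an arbitrary simplex $S^i\in\mathcal T_i$, for $i=0,1,\dots$ Then $\sum_i\operatorname{diam}(S^i)^q<\infty$. In particular, Algorithm 2 with $\tau=0$ is $\delta$-precise for every $\delta>0$.*

*Proof.* Let $W_i:=\sum_{S\in\mathcal T_i}w(S)$. By Lemma 3.2,

$$
W_i-W_{i+1}\ \ge\ \tfrac5{32}\,w(S^i)\ \ge\ \tfrac5{32}\bigl(\operatorname{diam}(S^i)/2\bigr)^q.
$$

Since all $W_i$ are nonnegative, summation gives

$$
\sum_i\operatorname{diam}(S^i)^q\le\tfrac{32}{5}\,2^q\,W_0.
\tag{3}
$$

Therefore $\operatorname{diam}(S^i)\to0$. $\square$

Each $f\in\mathcal F'$ is uniformly continuous on its compact domain. We can therefore fix $\delta_f>0$ such that

$$
|f(\xi)-f(\xi')|\le\epsilon_f/2\qquad\text{for all }\xi,\xi'\in D_f\text{ with }\|\xi-\xi'\|\le\delta_f.
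\tag{4}
$$

The next theorem and its corollary are the main result of [3].

**Theorem 3.4.** *In the setting of Section 2, let the refinement procedure be $\delta$-precise for every $\delta>0$. Then Algorithm 1 stops after finitely many iterations and is correct.*

*Proof.* Let $S\subset D_f$ be a simplex with $\operatorname{diam}(S)\le\delta_f$. By (4), the values of $f$ on $S$ lie in an interval of length $\epsilon_f/2$. The values of $\phi_{f;S}$ on $S$ are convex combinations of these and lie in the same interval. Thus $|f-\phi_{f;S}|\le\epsilon_f/2$ on $S$, and so $\epsilon_u(f,S),\epsilon_o(f,S)\le\epsilon_f/2$. For $(\xi,\eta)\in R_f(S)$ we obtain

$$
|f(\xi)-\eta|\le|f(\xi)-\phi_{f;S}(\xi)|+|\phi_{f;S}(\xi)-\eta|\le\epsilon_f.
$$

By (1), it follows that

$$
\operatorname{diam}(S_f)>\delta_f\quad\text{whenever Step 3 applies the refinement procedure to }S_f.
\tag{5}
$$

As the procedure is $\delta_f$-precise, it is applied only finitely often for each of the finitely many $f$. Every iteration that does not stop applies it at least once, so the algorithm stops.

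If (P) is feasible, then every relaxation is feasible, with optimal value at most $c^\top x'$ for each feasible point $x'$ of (P). The algorithm therefore stops in Step 2, and (C1) holds. Under the hypothesis of (C2), it cannot stop in Step 2 and hence returns *infeasible*. $\square$

**Corollary 3.5.** *In the setting of Section 2, let each $\mathcal T_f$ be refined by Algorithm 2 with a threshold $\tau_f\in[0,\delta_f]$, where $\delta_f$ satisfies (4). Then Algorithm 1 stops after finitely many iterations and is correct. One may always take $\tau_f=0$. If $f$ has Lipschitz constant $L_f>0$, one may take $\tau_f=\epsilon_f/(2L_f)$.*

*Proof.* Statement (5) was derived without any assumption on the refinement procedure. It shows that the thresholds never prevent a bisection, so we may assume that they are zero. Now Theorems 3.3 and 3.4 apply. In the Lipschitz case, $\delta_f=\epsilon_f/(2L_f)$ satisfies (4). $\square$

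The Lipschitz case is [3, Theorem 3.9]. Note that the proofs remain valid if Step 3 treats only a nonempty subset of the functions whose tolerance is exceeded, as in the marking strategy of [3, Section 5].

### 3.2. Complexity Analysis

Let $\mathcal T_0$ consist of $m$ simplices with largest diameter $H$, and let $\delta>0$. Since $W_0\le mH^q$, inequality (3) already shows that at most $\frac{32}{5}m(2H/\delta)^{6(d+1)}$ of the bisected simplices have diameter at least $\delta$. The exponent is linear in $d$, whereas the one in [3, Section 3.3] is quadratic.

To recover the explicit bound of [3] for all values of $H/\delta$, we round the reaches. With $\gamma:=\sqrt3/2$, set

$$
\ell(t):=\max\left\{0,\left\lceil\frac{\ln(t/\delta)}{\ln(1/\gamma)}\right\rceil\right\}\qquad(t>0).
$$

This function is nondecreasing, vanishes for $t\le\delta$, and satisfies $\ell(\gamma t)=\ell(t)-1$ for $t>\delta$.

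**Theorem 3.6.** *In any sequence of bisections starting from $\mathcal T_0$, at most $m\,(2^{d\,\ell(H)}-1)$ of the bisected simplices have diameter larger than $\delta$.*

*Proof.* Let $\rho(S)$ be the sum of the $d$ smallest of the $d+1$ integers $\ell(r_S(v))$, $v\in\mathcal V(S)$. Suppose that $S$ has diameter $\Delta>\delta$ and is bisected along $[a,b]$. Both $a$ and $b$ have the largest possible reach $\Delta$, while $r_{S'}(\hat x)\le\gamma\Delta$ by (2). No other reach grows, so

$$
\rho(S')\le\sum_{v\in\mathcal V(S')\setminus\{a\}}\ell(r_{S'}(v))\le\sum_{v\in\mathcal V(S)\setminus\{a\}}\ell(r_S(v))-1=\rho(S)-1.
$$

Likewise, $\rho(S'')\le\rho(S)-1$. The nonnegative integer $\sum_{S\in\mathcal T}(2^{\rho(S)}-1)$ thus drops by at least one in such a bisection. It is unchanged if $\Delta\le\delta$, because then $\rho$ vanishes on $S$, $S'$, and $S''$. Its initial value is at most $m(2^{d\,\ell(H)}-1)$. $\square$

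This is the count established in the proof of [3, Theorem 3.5], with $d$ in place of $\binom{d+1}{2}$. We do not claim the improved count as new, since it can also be deduced from Kearfott's estimate [6].

**Corollary 3.7.** *Under the assumptions of Corollary 3.5, let the initial triangulation of $D_f$ have $m_f$ simplices with largest diameter $H_f$. Let $\ell_f$ be the value of $\ell(H_f)$ for $\delta=\delta_f$. Then $\mathcal T_f$ never has more than $m_f2^{d_f\ell_f}$ simplices, and Algorithm 1 solves at most*

$$
1+\sum_{f\in\mathcal F'}m_f\,(2^{d_f\ell_f}-1)
$$

*MIP relaxations.*

*Proof.* By (5), Theorem 3.6 counts all bisections performed in $\mathcal T_f$. Each of them adds one simplex, and each iteration except the last performs at least one bisection. $\square$

## 4. Conclusion

For bounded MINLPs with continuous nonlinearities and positive tolerances, termination of the adaptive method of [3] with longest-edge bisection comes down to two facts about a single iteration. Only simplices of diameter larger than $\delta_f$ are bisected, and each such bisection removes at least a fixed positive amount from a finite total weight. Neither fact depends on the shape of the simplices, the order of refinement, or the way ties are broken.

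## Appendix A. The Generalized Incremental Model

For completeness, we verify that the model used in [3] expresses (1) and remains available after a bisection. Both facts are taken from [3].

The model requires an ordering $S_1,\dots,S_s$ of $\mathcal T_f$ and a labeling $v^i_0,\dots,v^i_d$ of each $\mathcal V(S_i)$ with $v^i_d=v^{i+1}_0$ for $i<s$. When this model is used, the initial triangulation is given with such an ordering. Write $\bar v:=(v,f(v))$. With binary variables $z_1,\dots,z_{s-1}$, constants $z_0=1$ and $z_s=0$, and continuous variables $e$ and $t_{ij}\ge0$, the constraints are

$$
\begin{gathered}
(x_f,\,y_f-e)=\bar v^1_0+\sum_{i=1}^s\sum_{j=1}^d t_{ij}\,(\bar v^i_j-\bar v^i_0),\\
z_i\le t_{id},\qquad \sum_{j=1}^d t_{ij}\le z_{i-1}\qquad(i=1,\dots,s),\\
-\sum_{i=1}^s(z_{i-1}-z_i)\,\epsilon_o(f,S_i)\le e\le\sum_{i=1}^s(z_{i-1}-z_i)\,\epsilon_u(f,S_i).
\end{gathered}
$$

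The second line makes the $z_i$ nonincreasing, so there is a unique $k$ with $z_{k-1}=1$ and $z_k=0$. It then says exactly that $t_{id}=1$ for $i<k$, that all other $t_{ij}$ with $i\ne k$ vanish, and that $\sum_jt_{kj}\le1$. The right-hand side of the first line telescopes to $\bar v^k_0+\sum_jt_{kj}(\bar v^k_j-\bar v^k_0)$, which ranges over the graph of $\phi_{f;S_k}$ on $S_k$. By the third line, $(x_f,y_f)$ therefore ranges over $R_f(S_k)$.

Now let $S_k$ be bisected along $[a,b]$. Since $v^k_0\ne v^k_d$, we can name the endpoints so that $v^k_0\ne b$ and $v^k_d\ne a$. Insert $S',S''$ in place of $S_k$. Give $S'$ the first vertex $v^k_0$ and the last vertex $\hat x$, and give $S''$ the first vertex $\hat x$ and the last vertex $v^k_d$. The refined triangulation is then again ordered as required.
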